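\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{A Square-Root Law for Private Retrieval of Mismatched Sums from Systematic MDS Coded Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider private function retrieval (PFR) from $N$ non-colluding databases that store $M$ messages under an $(N,K)$ MDS code over $\F_q$, with $2\le K<N$. We ask what happens when the requested linear combination is taken modulo an integer $\ell$ that is not a power of the characteristic of $\F_q$. For a fixed code, fixed $\ell$, and unrestricted message length, the optimal download per retrieved value is $\Theta(\sqrt M)$ if the code is systematic and $\Theta(M)$ if it is not. In contrast, it stays bounded for combinations over $\F_q$. For subset sums over the integers the two orders are $\sqrt{M\log M}$ and $M$. Our scheme for systematic codes applies to arbitrary symbolwise functions. The lower bounds hold for linear and nonlinear retrieval schemes, and the square-root bounds extend to all $\F_q$-linear storage with overhead at most $2-\epsilon$, for fixed $N$, $q$, and $\epsilon>0$.
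\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{Chor} lets a user read one of $M$ messages without telling any single database which one. Private function retrieval (PFR) \cite{SunJafar,Mirmohseni} replaces the message by a function of the messages. When $N$ databases hold full copies of the data, the nature of the function hardly matters. Every database can evaluate every candidate, and the rate $1-1/N$ is achievable for arbitrary candidates of equal size \cite{SunJafar,Karpuk}.

The situation changes with coded storage. For an $(N,K)$ MDS code of rate $R_c=K/N$, PIR is possible at rate $1-R_c$ \cite{Tajeddine}, and its capacity is $(1-R_c)/(1-R_c^M)$ \cite{Banawan}. Obead and Kliewer \cite{ObeadKliewer} showed that linear combinations can be retrieved at this same rate, which is optimal \cite{OLRK}. Their argument uses that the combination and the code are linear over the same field, so that a combination of codewords is again a codeword. For polynomials of degree $d$ over that field, the schemes of \cite{Karpuk,RavivKarpuk,OLRK,Zhu} keep the rate bounded away from zero on Reed--Solomon coded storage, provided that $N>d(K-1)+1$. However, the field of the code is chosen by the storage system, and the user may have no interest in it. A user who adds up numbers protected by XOR parities wants their ordinary sum, or their sum modulo some integer.

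In this paper we ask what such \emph{mismatched} sums cost. We are not aware of an earlier treatment of this question, or of a scheme whose download per value is sublinear in $M$. The outer bounds in \cite{ObeadKliewer,OLRK} depend on the candidates only through their joint entropies, so they do not detect the mismatch. We show that the answer for systematic codes is a square-root law. Every family of functions with a bounded range can be retrieved with download $O(\sqrt M)$ per value, however many candidates there are, and for mismatched modular sums no scheme does better in order. The same law holds for polynomials when $N\le d(K-1)+1$. The scheme borrows the multicast of coded caching \cite{MAN}, applied to function values as in coded distributed computing \cite{CDC}, with one fictitious receiver per candidate function. The outer bound uses the Cauchy--Schwarz method of \cite{BNS,Gowers}, which was applied to modular sums in \cite{ViolaWigderson}. We combine it with an argument over several demands, similar to the cut-set bound of \cite{MAN} and to lower bounds for systematic data structures \cite{CKL}. A related obstruction to changing the characteristic of secret shares appears in \cite{BDIR}.

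\section{Problem Statement}
We write $[1:X]=\{1,\dots,X\}$, $A_{1:N}=(A_1,\dots,A_N)$, and $\Z_\ell$ for the integers modulo $\ell\ge2$. The characteristic of $\F_q$ is $p$. Logarithms are natural.

\subsection{System Model}
The messages $W_1,\dots,W_M$ are independent and uniform on $\F_q^L$, and $W$ denotes all of them. The \emph{record} at position $t\in[1:L]$ is
\[
{\bf w}_t=(W_1(t),\dots,W_M(t))\in\F_q^M .
\]
As in \cite{ObeadKliewer}, we take $L=K\tilde L$ and group the records into $\tilde L$ segments. If segment $s$ consists of the records ${\bf x}_{s,1},\dots,{\bf x}_{s,K}$, then database $n$ stores
\begin{equation}\label{eq:storage}
{\bf c}_{s,n}=\sum_{k=1}^K G_{k,n}\,{\bf x}_{s,k}\in\F_q^M ,
\end{equation}
where ${\bf G}\in\F_q^{K\times N}$ generates an MDS code. The code is \emph{systematic} if every unit vector is a multiple of a column of $\bf G$. After relabeling and rescaling we then have ${\bf c}_{s,k}={\bf x}_{s,k}$ for $k\in[1:K]$.

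A family $\cF=\{f_1,\dots,f_V\}$ of functions on $\F_q^M$ is public. The user has an index $\nu\in[1:V]$ and wants
\[
\widetilde W_\nu=\big(f_\nu({\bf w}_1),\dots,f_\nu({\bf w}_L)\big).
\]
It draws queries $Q^{[\nu]}_{1:N}$ from finite sets, independently of $W$. Database $n$ returns an answer $A^{[\nu]}_n$, which may be any function of $Q^{[\nu]}_n$ and of its content. Privacy requires that
\begin{equation}\label{eq:privacy}
\text{the law of $Q^{[\nu]}_n$ does not depend on $\nu$}
\end{equation}
for each $n$. Decodability requires that, for each $\nu$,
\begin{equation}\label{eq:decode}
H\big(\widetilde W_\nu\,\big|\,A^{[\nu]}_{1:N},Q^{[\nu]}_{1:N}\big)=o(L).
\end{equation}
The download per retrieved value is
\begin{equation}\label{eq:D}
D=\frac1L\sum_{n=1}^N H\big(A^{[\nu]}_n\,\big|\,Q^{[\nu]}_n\big),
\end{equation}
which does not depend on $\nu$, and the rate is $R=H(\widetilde W_\nu)/(LD)$. Let $D^*(\cF)$ be the infimum of the downloads achieved by sequences of schemes with $L\to\infty$ and $M$ fixed. Our upper bounds simply count transmitted symbols. Hence all results remain true if \eqref{eq:D} is defined with $H(A^{[\nu]}_n)$, as in \cite{ObeadKliewer}.

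\subsection{Mismatched Sums}
Fix any bijection $\iota:\F_q\to\{0,\dots,q-1\}$, which specifies the number that a stored symbol represents. Put
\[
f_{\bf v}({\bf w})=\sum_{m=1}^M v_m\,\iota(w_m).
\]
The family $\cF_\ell$ consists of these sums modulo $\ell$, for all ${\bf v}\in\Z_\ell^M$. The family $\cF_\Z$ consists of these sums over the integers, for all ${\bf v}\in\{0,1\}^M$. If $\ell=q=p$ and $\iota$ is the usual labeling, then $\cF_\ell$ is the family of linear combinations studied in \cite{ObeadKliewer}, and $D^*<(\log q)/(1-R_c)$ for all $M$.

\section{Download Cost of Mismatched MDS Coded PFR}

\begin{theorem}\label{th:ach}
Consider a systematic $(N,K)$ MDS code with $K<N$ and any family $\cF$ of $V$ functions from $\F_q^M$ to $\Z_\ell$. For each $\tau\in\{0,\dots,V\}$ there is a zero-error scheme with $L=K(N-K)\binom V\tau$ and
\begin{equation}\label{eq:ach1}
D\le\frac{V-\tau}{\tau+1}\log\ell+\frac{\tau}{V}\cdot\frac{M\log q}{1-R_c}.
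\end{equation}
Consequently, whatever the value of $V$,
\begin{equation}\label{eq:ach2}
D^*(\cF)\le2\sqrt{\frac{M\log q\,\log\ell}{1-R_c}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:main}
Fix an $(N,K)$ MDS code over $\F_q$ with $2\le K<N$, and an integer $\ell\ge2$ that is not a power of $p$. As $M\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] If the code is systematic, then
\[
D^*(\cF_\ell)=\Theta(\sqrt M),\quad D^*(\cF_\Z)=\Theta(\sqrt{M\log M}).
\]
\item[(b)] If the code is not systematic, then $D^*(\cF_\ell)$ and $D^*(\cF_\Z)$ are both $\Theta(M)$.
\item[(c)] If the code is systematic and $d$ is fixed with $N\le d(K-1)+1$, then the family of all polynomials over $\F_q$ of degree at most $d$ has $D^*=\Theta(\sqrt M)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:linear}
Fix $N\ge2$, $q$, $\epsilon\in(0,1)$, and $\ell$ as in Theorem~\ref{th:main}. In place of \eqref{eq:storage}, let each database store an arbitrary $\F_q$-linear function of $W$, which may depend on $M$ and $L$. Suppose that either
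\begin{enumerate}
\item[(i)] the contents of any two databases are independent, or
\item[(ii)] at most $(2-\epsilon)ML$ symbols are stored in total.
\end{enumerate}
Then $D^*(\cF_\ell)=\Omega(\sqrt M)$ and $D^*(\cF_\Z)=\Omega(\sqrt{M\log M})$.
\end{theorem}

\begin{remark}
For arbitrary $\F_q$-valued functions with uniformly distributed values, \eqref{eq:ach2} gives the rate $\frac12\sqrt{(1-R_c)/M}$, while downloading all messages gives $1/M$. For systematic Reed--Solomon codes and polynomials of degree $d$, Theorem~\ref{th:main}(c) and \cite{Karpuk} together show that the download drops from order $\sqrt M$ to a constant exactly at $N=d(K-1)+2$.
\end{remark}

\begin{remark}
The rate in \cite{ObeadKliewer} depends on the code only through $R_c$. By Theorem~\ref{th:main}, two generator matrices of the same code can give different orders of growth for mismatched sums. Condition (i) holds for every linear MDS code with $K\ge2$, including array codes and codes that mix different messages. So none of these improves on the order achieved by a systematic scalar code.
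\end{remark}

\begin{remark}
The constant $2$ in (ii) is sharp, because two replicas give $D\le2\log\ell$ for any $\Z_\ell$-valued family \cite{Chor}. Linearity of the storage is also needed in (ii). Let $K\ge2$ databases be systematic, and let one more store $\sum_k\iota({\bf x}_{s,k})$, computed entrywise over the integers. The overhead is $1+\frac1K\log_q(K(q-1)+1)<2$. To obtain $f_{\bf v}({\bf x}_{s,k})$ modulo $\ell$, send ${\bf b}+{\bf v}$ to database $k$ and $\bf b$ to the others, with $\bf b$ uniform on $\Z_\ell^M$, and ask for inner products. This gives $D\le(K+1)\log\ell$.
\end{remark}

\begin{remark}
We determine orders of growth only, and the constants in our upper and lower bounds differ. The message length in Theorem~\ref{th:ach} can be exponential in $V$, as is the length $KN^V$ in \cite{ObeadKliewer}. We do not know whether the square-root law can be attained with $L$ polynomial in $M$.
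\end{remark}

\section{Proof of Theorem~\ref{th:ach}}
A systematic database can evaluate every candidate on its own records, but it must not learn which one is wanted. We let it serve all candidates at once with coded sums. The user decodes these sums with the help of a small fraction of the raw records. Those records can be fetched privately, since doing so is linear over $\F_q$.

\subsection{Query generation}
\textbf{\textit{1) Index assignment:}}
Let $\tilde L=(N-K)\binom V\tau$. Label the segments publicly by the pairs $(\cS,a)$, where $\cS\subseteq[1:V]$, $|\cS|=\tau$, and $a\in[1:N-K]$. Call $(\cS,a)$ a \emph{side segment} if $\nu\in\cS$. There are $\tilde L\tau/V$ side segments, and this number is a multiple of $N-K$.

\textbf{\textit{2) Block 1 (coded function values):}}
For every $a$ and every $\cU\subseteq[1:V]$ with $|\cU|=\tau+1$, database $k\in[1:K]$ returns
\begin{equation}\label{eq:multicast}
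X_{k,\cU,a}=\sum_{u\in\cU}f_u\big({\bf x}_{(\cU\setminus\{u\},a),k}\big)\in\Z_\ell .
\end{equation}

\textbf{\textit{3) Block 2 (side information):}}
The side segments are fetched by the method of \cite{Tajeddine}. Form a list in which each side segment appears $K$ times in a row. Assign the entries of the list to the databases $1,2,\dots,N,1,2,\dots$ cyclically, and cut the list into rounds of $N-K$ consecutive entries. Each side segment is then assigned to $K$ distinct databases, and the entries of a round are assigned to $N-K$ distinct databases.

In each round the user draws a fresh uniform vector ${\bf b}\in\F_q^{\tilde L}$. A database that is assigned segment $s$ in this round receives ${\bf b}+{\bf e}_s$, where ${\bf e}_s$ is a unit vector. The other $K$ databases receive $\bf b$. On receiving a vector ${\bf b}'$, database $n$ returns $\sum_s b'_s{\bf c}_{s,n}\in\F_q^M$.

\subsection{Download cost}
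Block 1 contains $K(N-K)\binom V{\tau+1}=L\frac{V-\tau}{\tau+1}$ elements of $\Z_\ell$. Block 2 has $L\tau/(V(N-K))$ rounds, each with $NM$ elements of $\F_q$. This gives \eqref{eq:ach1}.

Now put $\lambda=M(\log q)/(1-R_c)$ and
\[
\tau=\min\big\{V,\big\lfloor V\sqrt{(\log\ell)/\lambda}\big\rfloor\big\}.
\]
The second term of \eqref{eq:ach1} is at most $\sqrt{\lambda\log\ell}$. The first term vanishes if $\tau=V$, and otherwise it is at most $\frac V{\tau+1}\log\ell\le\sqrt{\lambda\log\ell}$. Repeating the scheme makes $L$ arbitrarily large, and \eqref{eq:ach2} follows.

\subsection{Correctness (decodability)}
In a round of Block 2, the vectors $\sum_s b_s{\bf c}_{s,n}$, $n\in[1:N]$, form a codeword. The user receives $K$ of them and so knows all of them. Subtracting them from the other $N-K$ answers leaves the assigned vectors ${\bf c}_{s,n}$. After all rounds the user has $K$ distinct code symbols of every side segment and recovers its records.

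For a side segment the user evaluates $f_\nu$ directly. For any other segment $(\cS,a)$, let $\cU=\cS\cup\{\nu\}$. Each term of \eqref{eq:multicast} with $u\ne\nu$ is evaluated on a side segment, because $\nu\in\cU\setminus\{u\}$. The user computes and subtracts these terms, and obtains $f_\nu({\bf x}_{(\cS,a),k})$ for every $k$.

\subsection{Privacy}
Block 1 and the number of rounds do not depend on $\nu$. In Block 2 each database sees independent uniform vectors, one per round. Hence \eqref{eq:privacy} holds.\hfill$\square$

\section{Example}
Take the binary $(3,2)$ parity code, $V=3$ functions with values in $\Z_3$, and $\tau=1$. There are three segments $({\bf x}_s,{\bf y}_s)$, $s\in[1:3]$. The databases store ${\bf x}_s$, ${\bf y}_s$, and ${\bf z}_s={\bf x}_s\oplus{\bf y}_s$, respectively. Table~\ref{tab:ex} shows the answers for $\nu=3$. There ${\bf b}\cdot{\bf x}=\bigoplus_s b_s{\bf x}_s$, and ${\bf b},{\bf b}'$ are the masks of the two rounds.

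\begin{table}[htbp]
\centering
\caption{Answers for the $(3,2)$ code with $V=3$, $\tau=1$, and $\nu=3$}
\label{tab:ex}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Block & DB1 & DB2 & DB3\\
\hline
 & $f_1({\bf x}_2)+f_2({\bf x}_1)$ & $f_1({\bf y}_2)+f_2({\bf y}_1)$ & \\
1 & $f_1({\bf x}_3)+f_3({\bf x}_1)$ & $f_1({\bf y}_3)+f_3({\bf y}_1)$ & \\
 & $f_2({\bf x}_3)+f_3({\bf x}_2)$ & $f_2({\bf y}_3)+f_3({\bf y}_2)$ & \\
\hline
2 & ${\bf b}\cdot{\bf x}\oplus{\bf x}_3$ & ${\bf b}\cdot{\bf y}$ & ${\bf b}\cdot{\bf z}$\\
 & ${\bf b}'\cdot{\bf x}$ & ${\bf b}'\cdot{\bf y}\oplus{\bf y}_3$ & ${\bf b}'\cdot{\bf z}$\\
\hline
\end{tabular}
\end{table}

\textit{Decoding:}
The two rows of Block 2 sum to ${\bf x}_3$ and ${\bf y}_3$. From ${\bf x}_3$ the user computes $f_1({\bf x}_3)$, $f_2({\bf x}_3)$, and $f_3({\bf x}_3)$. It then reads $f_3({\bf x}_1)$ and $f_3({\bf x}_2)$ from Block 1. The records ${\bf y}_s$ are treated in the same way.

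\textit{Download:}
The gain appears when $V$ and $M$ are large. For the same code, $M=10^6$, and the full family $\cF_3$, the bound \eqref{eq:ach2} is below $4400$ bits per value. Downloading all messages takes $10^6$ bits per value, whereas a sum modulo $2$ takes fewer than $3$ bits \cite{ObeadKliewer}.

\section{Outer Bound and Proofs of Theorems~\ref{th:main} and~\ref{th:linear}}
By privacy, a single answer of one database can be completed by the other databases to serve any of $r$ demands. We show that the others must send on the order of $M$ symbols to help with one record. So either they send a constant fraction of the data over the $r$ demands, or the single answer carries on the order of $r$ values per record. Balancing $M/r$ against $r$ gives the square root.

\subsection{Blind sets of databases}
For $\cP\subseteq[1:L]\times[1:M]$, let $W_\cP=(W_m(t))_{(t,m)\in\cP}$. We call a set $\cN$ of databases \emph{$(g,\alpha)$-blind} if there are sets $\cT\subseteq[1:L]$ and $\cP\subseteq\cT\times[1:M]$ and linear functions $C_1,\dots,C_g$ of $W$ with the following properties.
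\begin{enumerate}
\item[B1.] $|\cT|\ge\alpha L$, and each $t\in\cT$ occurs in at least $\alpha M$ pairs of $\cP$.
\item[B2.] Each $C_i$, taken alone, is independent of $W_\cP$.
\item[B3.] The content of each database in $\cN$ is a function of a single $C_i$. So is each symbol $W_m(t)$ with $t\in\cT$ and $(t,m)\notin\cP$.
\end{enumerate}

\begin{lemma}\label{lem:blind}
\begin{enumerate}
\item[(a)] For a systematic MDS code with $K\ge2$, the databases $2,\dots,N$ are $(\lceil\frac{N-1}{K-1}\rceil,\frac1K)$-blind.
\item[(b)] For a nonsystematic MDS code, the set of all databases is $(N,\frac1K)$-blind.
\item[(c)] In Theorem~\ref{th:linear}, some set of $N-1$ databases is $(N,\alpha)$-blind, with $\alpha=2^{-N}$ under (i) and $\alpha=\epsilon/(4N)$ under (ii).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\cT$ be the positions stored by database $1$, and let $\cP=\cT\times[1:M]$. Split the other databases into $\lceil\frac{N-1}{K-1}\rceil$ groups of size at most $K-1$, and let $C_i$ be the content of group $i$. Then B2 follows from the MDS property.

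(b) Choose $k$ such that the $k$-th unit vector is not a multiple of a column of $\bf G$. Let $\cT$ consist of the $k$-th position of each segment, let $\cP=\cT\times[1:M]$, and let $C_n$ be the content of database $n$.

(c) Let $\Gamma_n$ be the space of linear forms in $W$ that database $n$ can compute. Let $\Gamma_n(\cP)$ be the subspace of forms supported on $\cP$. The content of database $n$ is independent of $W_\cP$ if and only if $\Gamma_n(\cP)=0$. This can be enforced by deleting $\dim\Gamma_n(\cP)$ elements of $\cP$, namely the pivots of an echelon basis of $\Gamma_n(\cP)$. It remains true under further deletions.

Under (i), start with all $ML$ pairs. For $n\ne n'$ the spaces $\Gamma_n(\cP)$ and $\Gamma_{n'}(\cP)$ intersect trivially, so one of them has dimension at most $|\cP|/2$. As long as two databases are untreated, we can therefore treat one of them and keep at least half of $\cP$. We end with $|\cP|\ge2^{1-N}ML$ and $\Gamma_n(\cP)=0$ for all $n$ other than some index $j$.

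Under (ii), take the pivot set of each $\Gamma_n$. Their sizes sum to at most $(2-\epsilon)ML$, so at least $\epsilon ML/2$ pairs lie in at most one of them. Hence for some $j$ the set $\cP$ of pairs outside the pivot sets of all $n\ne j$ has size at least $\epsilon ML/(2N)$.

In both cases $|\cP|\ge2\alpha ML$. Thus at least $\alpha L$ positions occur in at least $\alpha M$ pairs each. Let $\cT$ be the set of these positions, and delete all other pairs from $\cP$. Take the contents of the databases $n\ne j$ as $C_1,\dots,C_{N-1}$, and let $C_N$ consist of all symbols outside $\cP$.
\end{proof}

\subsection{What a blind set can reveal}
For $\varphi:\F_q\to\Z_\ell$, write $\Delta_\sigma\varphi(w)=\varphi(w+\sigma)-\varphi(w)$. A \emph{$g$-th difference} of $\varphi$ is any value $\Delta_{\sigma_1}\cdots\Delta_{\sigma_g}\varphi(w)$. A \emph{subset sum} of $\varphi$ is a function $\sum_m v_m\varphi(w_m)$ with ${\bf v}\in\{0,1\}^M$. Throughout, put $\eta=2^{-g}q^{-g-1}$.

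\begin{lemma}\label{lem:entropy}
Let $\cN$ be $(g,\alpha)$-blind, and let $\varphi:\F_q\to\Z_\ell$ have a $g$-th difference $\delta$ of additive order $\rho\ge2$. Let $r$ be a positive integer such that
\begin{equation}\label{eq:rcond}
\theta\triangleq\frac{2r\log\rho}{\eta\alpha M}\le1,\qquad
\rho^2\log(r\rho)\le\frac r2\log\rho .
\end{equation}
Then there are $r$ subset sums of $\varphi$ whose values $Z\in\Z_\ell^{r\times\cT}$ on the records in $\cT$ satisfy
\begin{equation}\label{eq:entropy}
H(Z\,|\,Y)\ge\frac{\alpha L}{2}\,r\log\rho-\theta H(Y)
\end{equation}
for every $Y=(Y_n)_{n\in\cN}$ in which $Y_n$ is a function of the content of database $n$.
\end{lemma}

\begin{proof}
\textit{1) A correlation bound.}
Let $S_i$ be uniform on the kernel of $C_i$, with $W,S_1,\dots,S_g$ independent. For a complex function $\chi$ of $W$, put $\partial_S\chi(W)=\chi(W+S)\overline{\chi(W)}$. If $h_i$ is a function of $C_i$ with $|h_i|\le1$, then
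\begin{equation}\label{eq:cs}
\Big|\E\Big[\chi\prod_{i=1}^g h_i\Big]\Big|^{2^g}\le\E\big[\partial_{S_1}\cdots\partial_{S_g}\chi(W)\big].
\end{equation}
This is the standard inequality behind \cite{BNS,Gowers}, and we recall the proof. Put $F=\chi\prod_{i<g}h_i$. Since $h_g$ is invariant under adding $S_g$, the Cauchy--Schwarz inequality gives
\[
|\E[Fh_g]|^2\le\E_W\big|\E_{S_g}F(W+S_g)\big|^2=\E_{S_g}\E_W\,\partial_{S_g}F(W).
\]
This settles $g=1$. For $g>1$ and fixed $S_g$, each $\partial_{S_g}h_i$ is again a function of $C_i$ bounded by $1$. Raising to the power $2^{g-1}$ and applying Jensen's inequality and induction gives \eqref{eq:cs}.

Let $\omega=e^{2\pi\sqrt{-1}/\ell}$. For $a\in\Z_\ell$ define
\[
\beta(a)=\E\,\omega^{a\Delta_{\sigma_1}\cdots\Delta_{\sigma_g}\varphi(w)},
\]
where $w,\sigma_1,\dots,\sigma_g$ are independent and uniform on $\F_q$. Averaging first over $w$ and $\sigma_1$ gives a squared modulus, so $\beta(a)\ge0$. One of the $q^{g+1}$ terms of the average is $\omega^{a\delta}$, and therefore
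\begin{equation}\label{eq:beta}
0\le\beta(a)\le1-q^{-g-1}\big(1-\operatorname{Re}\omega^{a\delta}\big).
\end{equation}

Describe $r$ subset sums by vectors ${\bf u}_1,\dots,{\bf u}_M\in\{0,1\}^r$, so that their values at position $t$ are $Z_t=\sum_m{\bf u}_m\varphi(W_m(t))$. For $\mu\in\Z_\ell^r$ put
\[
B_t(\mu)=\prod_{m:(t,m)\in\cP}\beta(\mu\cdot{\bf u}_m)^{1/2^g}.
\]
We claim that for all $y$ and all $(\mu_t)_{t\in\cT}$,
\begin{equation}\label{eq:corr}
\Big|\E\Big[{\bf 1}_{Y=y}\,\omega^{\sum_t\mu_t\cdot Z_t}\Big]\Big|\le\prod_{t\in\cT}B_t(\mu_t).
\end{equation}
Indeed, the exponential has one factor for each $(t,m)\in\cT\times[1:M]$. Let $\chi$ be the product of the factors with $(t,m)\in\cP$. By B3, the other factors and ${\bf 1}_{Y=y}$ can be absorbed into $h_1,\dots,h_g$. By B2, the restriction of each $S_i$ to $\cP$ is uniform. So the right side of \eqref{eq:cs} equals $\prod_{(t,m)\in\cP}\beta(\mu_t\cdot{\bf u}_m)$, which proves \eqref{eq:corr}.

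\textit{2) From correlation to entropy.}
The left side of \eqref{eq:corr} is also at most $\Pr(y)$. Since $0<\theta\le1$, it is at most $\Pr(y)^{1-\theta}\prod_tB_t(\mu_t)^\theta$. With $\Lambda_t=\sum_{\mu\in\Z_\ell^r}B_t(\mu)^\theta$, Fourier inversion gives
\[
\Pr(z\,|\,y)\le\ell^{-r|\cT|}\Pr(y)^{-\theta}\prod_{t\in\cT}\Lambda_t .
\]
Taking logarithms and expectations, we obtain
\begin{equation}\label{eq:HZ}
H(Z\,|\,Y)\ge\sum_{t\in\cT}\big(r\log\ell-\log\Lambda_t\big)-\theta H(Y).
\end{equation}
The numbers $\Lambda_t$ do not depend on $Y$.

\textit{3) Choice of the sums.}
Draw ${\bf u}_1,\dots,{\bf u}_M$ independently and uniformly. Call $\mu$ \emph{heavy} if $\delta\mu$ has at least $\rho^2$ nonzero entries. For heavy $\mu$, with entries $\mu(i)$,
\[
\big|\E\,\omega^{\delta\mu\cdot{\bf u}_m}\big|=\prod_{i=1}^r\Big|\frac{1+\omega^{\delta\mu(i)}}2\Big|\le\Big(\cos\frac\pi\rho\Big)^{\rho^2}<\frac12 ,
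\]
because $\omega^\delta$ is a $\rho$-th root of unity and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. By \eqref{eq:beta} and the inequality $(1-x)^c\le1-cx$ for $c,x\in[0,1]$, each factor of $B_t(\mu)^\theta$ then has mean at most $1-\eta\theta/2$. These factors are independent, and there are at least $\alpha M$ of them. Hence
\[
\E\,B_t(\mu)^\theta\le e^{-\eta\theta\alpha M/2}=\rho^{-r}.
\]

If $\mu$ is not heavy, then $\delta\mu$ is a sum of $\rho^2-1$ vectors over $\delta\Z_\ell$ with at most one nonzero entry each. This leaves at most $(r\rho)^{\rho^2-1}$ values of $\delta\mu$, each arising from $(\ell/\rho)^r$ vectors $\mu$. For these we use $B_t(\mu)\le1$. Altogether,
\[
\E\,\Lambda_t\le(\ell/\rho)^r\big(1+(r\rho)^{\rho^2-1}\big)\le(\ell/\rho)^r(r\rho)^{\rho^2}.
\]
By Jensen's inequality, some choice of ${\bf u}_1,\dots,{\bf u}_M$ makes the sum in \eqref{eq:HZ} at least $|\cT|(r\log\rho-\rho^2\log(r\rho))$. Now \eqref{eq:rcond} and B1 give \eqref{eq:entropy}.
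\end{proof}

\subsection{Reusing one answer}
We say that $\cF$ \emph{covers} $\varphi$ if every subset sum of $\varphi$ is a function of some member of $\cF$.

\begin{lemma}\label{lem:converse}
Fix $q$, $g$, and $\alpha$. Let $\cF$ cover a map $\varphi:\F_q\to\Z_\ell$ that has a $g$-th difference of order $\rho\ge2$.
\begin{enumerate}
\item[(a)] Suppose that for every $L$ some set of $N-1$ databases is $(g,\alpha)$-blind. If $M\ge M_0(q,g,\alpha)$ and $\rho\le M^{1/5}$, then
\[
D^*(\cF)\ge\tfrac18\sqrt{\eta\alpha^3M\log\rho}.
\]
\item[(b)] If for every $L$ the set of all databases is $(g,\alpha)$-blind and $\rho$ is fixed, then $D^*(\cF)=\Omega(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $j$ be the database outside the blind set, and put
\[
r=\Big\lfloor\sqrt{\eta\alpha M/(2\log\rho)}\Big\rfloor .
\]
Then $\theta r\le1$. For large $M$ we have $r\ge\frac12\sqrt{\eta\alpha M/\log\rho}$ and $\rho^2\log(r\rho)\le M^{2/5}\log M$, so \eqref{eq:rcond} holds. Let $\nu_1,\dots,\nu_r$ be demands that determine the subset sums of Lemma~\ref{lem:entropy}.

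Draw one query $Q_j$ for database $j$. For each $i\in[1:r]$, draw the other queries from their conditional law given $Q_j$ under demand $\nu_i$. By \eqref{eq:privacy}, each of the $r$ resulting tuples has the law prescribed by the scheme. Let $\cQ$ collect all these queries, which are independent of $W$. Let $A_j$ be the single answer of database $j$, and let $Y$ collect the $r(N-1)$ other answers. Then $H(Y|\cQ)\le rLD$, and
\begin{align*}
LD+r\,o(L)&\stackrel{(1)}{\ge}H(A_j\,|\,\cQ)+H(Z\,|\,A_j,Y,\cQ)\\
&\ge H(Z\,|\,Y,\cQ)\\
&\stackrel{(2)}{\ge}\frac{\alpha L}2\,r\log\rho-\theta rLD .
\end{align*}
Here step (1) uses \eqref{eq:decode} for each of the $r$ demands, and step (2) applies Lemma~\ref{lem:entropy} for each value of $\cQ$. Divide by $L$ and let $L\to\infty$. Since $\theta r\le1$, we get $D^*\ge\frac\alpha4r\log\rho$, which gives the claim.

(b) Choose a constant $r$ that satisfies the second condition in \eqref{eq:rcond}. The first condition then holds for large $M$. Run the scheme independently for $\nu_1,\dots,\nu_r$, and let $Y$ collect all $rN$ answers. The same chain without $A_j$ gives
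\[
r\,o(L)\ge\frac{\alpha L}2\,r\log\rho-\theta rLD .
\]
Hence $D^*\ge\eta\alpha^2M/(4r)$.
\end{proof}

\subsection{Completing the proofs}
The mismatch of characteristics enters through the following fact.

\begin{lemma}\label{lem:diff}
If $\rho\ne p$ is prime and $\varphi:\F_q\to\Z_\rho$ is not constant, then $\varphi$ has a nonzero $g$-th difference for every $g$.
\end{lemma}

\begin{proof}
Choose $\sigma$ such that $\Delta_\sigma\varphi$ is not identically zero. If $\Delta_\sigma\varphi$ were a constant $c$, then summing it over $0,\sigma,\dots,(p-1)\sigma$ would give $pc=0$, and so $c=0$. Thus $\Delta_\sigma\varphi$ is again not constant, and we can iterate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a), (b) and Theorem~\ref{th:linear}]
The upper bounds in (a) follow from \eqref{eq:ach2}, where for $\cF_\Z$ we use the modulus $M(q-1)+1$. The upper bound in (b) is attained by downloading the contents of $K$ fixed databases.

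For the lower bounds let $\varphi=\iota\bmod\rho$, with $\rho\ne p$ prime. This map takes the values $0$ and $1$, so by Lemma~\ref{lem:diff} it has a $g$-th difference of order $\rho$ for every $g$. The family $\cF_\Z$ covers $\varphi$ for every such $\rho$, and $\cF_\ell$ covers it when $\rho$ divides $\ell$. For $\cF_\ell$ take a prime divisor $\rho\ne p$ of $\ell$. For $\cF_\Z$ take a prime between $M^{1/5}/2$ and $M^{1/5}$, which for large $M$ exists by Bertrand's postulate and exceeds $p$. Lemma~\ref{lem:converse}(a), with parts (a) and (c) of Lemma~\ref{lem:blind}, now proves Theorem~\ref{th:main}(a) and Theorem~\ref{th:linear}. Finally, take a fixed prime divisor $\rho\neq p$ of $\ell$ for both families. Then Lemma~\ref{lem:converse}(b) and Lemma~\ref{lem:blind}(b) prove Theorem~\ref{th:main}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
The upper bound is \eqref{eq:ach2} with the function values labeled by $\Z_q$. For the lower bound let $g=\lceil\frac{N-1}{K-1}\rceil$, so that $g\le d$. We may assume that $g$ divides $M$. Indeed, a scheme for $M$ messages yields one for fewer messages if the user samples the missing messages and appends them to every query, and this does not increase \eqref{eq:D}.

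Using a basis of $\F_{q^g}$ over $\F_q$, regard each group of $g$ messages as one message over $\F_{q^g}$. These $M/g$ messages are stored with the same matrix $\bf G$, which remains systematic and MDS. For $w\in\F_{q^g}$ with coordinates $w^{(1)},\dots,w^{(g)}$, put
\[
\varphi(w)=\operatorname{Tr}\big(w^{(1)}\cdots w^{(g)}\big)\in\Z_p ,
\]
where $\operatorname{Tr}$ is the trace from $\F_q$ to $\F_p$. Every subset sum of $\varphi$ is the trace of a polynomial of degree at most $d$, so the family covers $\varphi$. Taking the $i$-th difference along the $i$-th coordinate with step $c_i\in\F_q$ gives the $g$-th difference $\operatorname{Tr}(c_1\cdots c_g)$, which is nonzero for suitable steps. Lemma~\ref{lem:blind}(a) and Lemma~\ref{lem:converse}(a), applied over $\F_{q^g}$ with $\rho=p$, complete the proof.
\end{proof}

\begin{remark}
Lemma~\ref{lem:converse} also applies to some powers of $p$. For the systematic binary single parity code with $K\ge2$ we have $g=2$, and $\Delta_1\Delta_1\iota=\pm2$ is nonzero modulo every $\ell\ge3$. For this code, $D^*(\cF_\ell)$ is therefore bounded if $\ell=2$ and is $\Theta(\sqrt M)$ for every fixed $\ell\ge3$.
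\end{remark}

\end{document}
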